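\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\tcbset{resultbox/.style={breakable,sharp corners,boxrule=0.5pt,colback=black!3,colframe=black!55,fonttitle=\bfseries}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\Bayes}{\mathrm{Bayes}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\softmax}{softmax}

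\title{Sequential Correlations Separate Softmax from Deep Linear Attention:\\
Effective Context Length and a Logarithmic Depth Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlations between the examples in a prompt shorten the effective context of a linear-attention layer, and experiments indicate that softmax attention makes better use of sequential structure. We determine how much of this loss is statistical and how much is architectural. We study high-dimensional Gaussian in-context regression with exponential correlations of length $\xi$, and compare attention-only networks without positional information, optimised over all weights, widths and numbers of heads. With $L+1$ softmax layers the error is within $2/(3^L+1)$ of the Bayes error, for every correlation length, noise level and context ratio, and for both independent and correlated queries. With an independent query, the depth at which linear attention reaches a fixed accuracy at every context ratio is $\log_3\xi+O(1)$ for noiseless labels and $\frac12\log_3\xi+O(1)$ for noisy labels. Behind this gap is an exact law: for short noiseless prompts, $L$ linear layers use a fraction $\tanh((3^L-1)/(2\xi))$ of the context, whereas two softmax layers use all of it. For noiseless labels the separation persists when $\xi$ is a small power of the dimension $d$. Two softmax layers with three heads in total then learn, while linear attention of depth $c\log d$ is asymptotically no better than predicting zero.
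\end{abstract}

\section{Introduction}
In-context learning (ICL) is the ability of a sequence model to solve a new task from examples in its prompt. Much of its theory concerns linear regression, with linear attention in place of softmax \citep{vonoswald,ahn,mahankali,lu}. The usual justification is that the regression estimator depends on the prompt through second moments, and linear attention computes second moments.

\citet{letey} tested this picture on sequentially correlated examples. For a reduced one-layer linear model with an independent query, they showed that $\ell$ correlated examples are worth
\begin{equation}\label{eq:source}
\ell_{\mathrm{eff}}=\frac{1+\rho}{k_2+\rho}\,\ell
\end{equation}
independent ones, where $\rho$ is the label noise and $k_2$ is roughly the correlation length $\xi$. They also observed that softmax attention gains more than linear attention from a correlated query, and asked for a theory of its advantage on sequential data. This leaves two questions. Is the loss \eqref{eq:source} a property of the data or of the model? Can a few more linear layers make up for the missing softmax?

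We answer both for the exponential kernel of their experiments, by comparing the best attention-only networks of each type. The Bayes predictor is ridge regression whatever the correlations are, and it ignores the order of the examples. The order therefore matters only as an aid to computation. Correlations make the regression ill-conditioned, and a temporal filter is the natural preconditioner. We show that one softmax layer can apply such filters without positional encodings, because it can read the lag between two examples from their inner product. Linear attention is unchanged by orthogonal mixing of the examples, so it has to build a preconditioner out of polynomials.

Our findings are as follows. First, the depth at which softmax attention comes within $\epsilon$ of the Bayes error is bounded independently of $\xi$ (Theorem~\ref{thm:soft}). Second, with an independent query, the corresponding depth for linear attention is logarithmic in $\xi$, and we determine it up to an additive constant (Theorems~\ref{thm:lin} and~\ref{thm:gap}). Third, with a correlated query, the error of $L$ linear layers tends to exactly $2/(3^L+1)$ as $\xi$ grows, while that of one softmax layer tends to zero (Theorem~\ref{thm:query}). Theorems~\ref{thm:strong} and~\ref{thm:query} allow $\xi$ to grow with the dimension, which is outside the regime analysed by \citet{letey}. All results concern optimal weights. We do not analyse training.

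\subsection*{Related Works}

\paragraph{Depth in linear attention.} Stacked linear layers can run gradient descent and faster Newton-type iterations \citep{vonoswald,ahn,fu}. The closest lower bound to ours is that of \citet{gatmiry}, who count polynomial degrees to show that worst-case regression needs depth logarithmic in the condition number. We use the same degree count, but bound the average risk under one fixed distribution, and show that softmax escapes the bound. \citet{bordelon} obtain depth scaling laws for a reduced linear model with independent examples.

\paragraph{Softmax against linear attention.} Separations are known for single-location regression \citep{duranthon} and for denoising Gaussian mixtures \citep{gabet}, and \citet{peng} study one for retrieval tasks. In those problems the optimal predictor itself selects tokens or clusters. In ours it is ridge regression, which sufficiently deep linear attention does approximate. Softmax heads with small scores are known to emulate linear attention \citep{he,ching}. We use that device and its higher derivatives.

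\paragraph{Correlated examples.} \citet{atanasov} analyse ridge regression with correlated samples. For dynamical systems, \citet{cole} separate one linear layer from many, and \citet{goel} represent Kalman filters by causally masked softmax attention. Filtering an autoregression before regressing goes back to \citet{cochrane}.

\paragraph{Techniques.} Our filter lemma is a correlated version of the diagonal correction to kernel matrices found by \citet{elkaroui}. Recursion \eqref{eq:se} is a state evolution of the kind used for approximate message passing \citep{bayati}, and the induction behind Theorem~\ref{thm:lin} follows the spirit of optimality proofs for such algorithms \citep{celentano,montanariwein}. Symmetry reductions of polynomial estimators appear in \citet{montanariwein} and \citet{semerjian}.

\section{Theory and Data Setup}\label{sec:setup}
\textbf{In-context linear regression.} A prompt consists of examples $(x_a,y_a)_{a\le\ell}$ and a query $q\in\R^d$. The labels are $y=Xw+\zeta$, where $X\in\R^{\ell\times d}$ has rows $x_a^\top$, and $w\sim\mathcal N(0,I_d)$ and $\zeta\sim\mathcal N(0,\rho I_\ell)$ are independent of each other and of the inputs. We allow $\rho=0$. The risk of a predictor is $\E(\hat y-q^\top w)^2$, which is its test error minus $\rho$. Predicting zero has risk $1$.

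\textbf{Sequential correlations.} The inputs are jointly Gaussian and centred, with
\[
\E[x_ax_b^\top]=K_{ab}I_d/d,\qquad K_{ab}=r^{|a-b|},\qquad r=e^{-1/\xi},\qquad k_2:=\lim_{\ell\to\infty}\tr(K^2)/\ell=\coth(1/\xi).
\]
An \emph{independent query} is a fresh draw from $\mathcal N(0,I_d/d)$. A \emph{correlated query} is the next element $x_{\ell+1}$ of the sequence.

\textbf{Architectures.} A network embeds the prompt linearly into any width and applies $L$ residual layers:
\begin{equation}\label{eq:net}
H^0=\begin{bmatrix}X&y\\ q^\top&0\end{bmatrix}W_{\mathrm{in}},\qquad
H\mapsto H+\sum_{h}\sigma\big(HQ_hH_c^\top\big)H_cV_h .
\end{equation}
Here $H_c$ consists of the $\ell$ context rows of $H$, and $\sigma$ is either the identity or the row-wise softmax. Each layer has its own weights and any finite number of heads. The prediction is a linear function of the last row. Neither architecture has positional encodings, causal masks, biases or MLPs. In particular, shuffling the examples changes nothing.

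\textbf{High-dimensional scaling.} Let $\cR^\lin_L$ and $\cR^\soft_L$ be the infimum of the risk over depth-$L$ networks of each type, and let $\cR^\Bayes$ be the infimum over all predictors. The weights may depend on $(d,\ell,\rho,\xi)$, as they would after pretraining. Throughout, $d\to\infty$ and $\ell/d\to\alpha\in(0,\infty)$. We write $\cE^\lin_L,\cE^\soft_L,\cE^\Bayes$ for the upper limits at fixed $\xi$. The results are expressed through
\[
D_L=\frac{3^L-1}{2},\qquad G(m)=\frac1{\sqrt{m^2+2k_2\rho m+\rho^2}},\qquad
\cosh\gamma(m)=\cosh\frac1\xi+\frac\rho m\sinh\frac1\xi ,
\]
with $\gamma(m)>0$. For noiseless labels, $G(m)=1/m$ and $\gamma(m)=1/\xi$.

\section{Effective in-context sample size at every depth}
Consider the recursion
\begin{equation}\label{eq:se}
m_0=1,\qquad \frac1{m_t}=1+\alpha\,G(m_{t-1}),\qquad m_*=\lim_{t\to\infty}m_t .
\end{equation}
For an independent query put $\Phi(m)=m$. For a correlated query let $\Phi(m)$ be the nonnegative solution of the Kalman equation
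\begin{equation}\label{eq:kalman}
\Phi=(1-r^2)m+r^2\frac{\rho\,\Phi}{\Phi+\rho},
\end{equation}
where the last term is zero if $\rho=0$.

\begin{tcolorbox}[resultbox,title={Softmax attention is near Bayes optimal at every correlation length}]
\begin{theorem}\label{thm:soft}
For either type of query and all $\alpha,\xi>0$, $\rho\ge0$ and $L\ge0$,
\[
\cE^\Bayes=\Phi(m_*),\qquad \cE^\soft_{L+1}\le\Phi(m_{D_L})\le\cE^\Bayes+\frac{2}{3^L+1}.
\]
The value $\Phi(m_{D_L})$ is approached to any fixed accuracy by networks with width $O(d)$, $O(1)$ heads and weights polynomial in $d$. The implied constants depend on the accuracy and on $(\alpha,\rho,\xi,L)$.
\end{theorem}
\end{tcolorbox}

For noiseless labels $m_t=1/(1+\alpha+\dots+\alpha^t)$, which does not involve $\xi$. In the construction, the first layer forms filtered copies of the prompt. The other $L$ layers evaluate $D_L$ steps of an iteration whose filter changes from step to step.

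Linear attention is bounded by the same recursion with a damping factor.

\begin{tcolorbox}[resultbox,title={Linear attention of any depth}]
\begin{theorem}\label{thm:lin}
Let the query be independent, and fix $\alpha,\xi>0$ and $\rho\ge0$. Then $\cR_L^\lin\to e_{D_L}$ for a sequence $1=e_0\ge e_1\ge\dots>0$, given by \eqref{eq:et}, which satisfies
\begin{equation}\label{eq:linrec}
\frac1{e_t}\le1+\alpha\,G(e_{t-1})\tanh\big(t\,\gamma(e_{t-1})\big),\qquad e_t\ge1-\alpha\tanh(t/\xi).
\end{equation}
The first bound is an equality at $t=1$, where $1/e_1=1+\alpha/(k_2+\rho)$. For every $t$ it is sharp to first order as $\alpha\to0$:
\[
e_t=1-\alpha\,G(1)\tanh(t\gamma(1))+O(\alpha^2).
\]
\end{theorem}
\end{tcolorbox}

For example, take $\alpha=4$, $\rho=0$ and $\xi=50$. Then \eqref{eq:linrec} gives $\cE^\lin_2=e_4>0.7$, whereas $\cE^\soft_2\le1/5$ and $\cE^\soft_3\le1/341$.

A short prompt of independent examples lowers the risk by $\alpha/(1+\rho)$ to first order. We therefore define the \emph{short-prompt effective context length} by $\ell_{\mathrm{eff}}/\ell=(1+\rho)\lim_{\alpha\to0}(1-\cE)/\alpha$. Both $m_1$ and $m_*$ equal $1-\alpha G(1)+O(\alpha^2)$, so the two theorems give the following.

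\begin{tcolorbox}[resultbox,title={Effective context length for short prompts and an independent query}]
\[
\ell^{\Bayes}_{\mathrm{eff}}=\frac{1+\rho}{\sqrt{1+2k_2\rho+\rho^2}}\,\ell,\qquad
\ell^{\soft}_{\mathrm{eff}}=\ell^{\Bayes}_{\mathrm{eff}}\ \ (L\ge2),\qquad
\ell^{\lin}_{\mathrm{eff}}=\ell^{\Bayes}_{\mathrm{eff}}\,\tanh\Big(\frac{3^L-1}{2}\,\gamma(1)\Big).
\]
\end{tcolorbox}

At $L=1$ the last formula is \eqref{eq:source}. That law is thus a product of two factors. The first is statistical, and equals one without label noise. The second is architectural. While it is small, an extra linear layer roughly triples it, and two softmax layers remove it altogether.

\section{The depth gap}
Let $L^\lin(\epsilon)$ and $L^\soft(\epsilon)$ be the least depth $L$ such that $\cE_L\le\cE^\Bayes+\epsilon$ for every context ratio $\alpha>0$.

\begin{tcolorbox}[resultbox,title={Depth needed for near Bayes-optimal ICL}]
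\begin{theorem}\label{thm:gap}
Let the query be independent, and fix $\epsilon\in(0,1)$ and $\rho\ge0$. For all $\xi\ge1$,
\[
L^\soft(\epsilon)\le1+\Big\lceil\log_3\frac2\epsilon\Big\rceil,\qquad
L^\lin(\epsilon)=\begin{cases}\log_3\xi+O_\epsilon(1),&\rho=0,\\[2pt] \tfrac12\log_3\xi+O_{\epsilon,\rho}(1),&\rho>0.\end{cases}
\]
\end{theorem}
\end{tcolorbox}

Here the dimension diverges before $\xi$, and the number of softmax heads may depend on $\xi$. For noiseless labels, a separation holds without either feature.

\begin{theorem}\label{thm:strong}
Let the query be independent and $\rho=0$. Suppose that $\xi\to\infty$ with $\xi\le d^{1/7}$.
\begin{enumerate}
\item[(a)] A two-layer softmax network of width $d+3$, with three heads in total and weights polynomial in $d$, has risk tending to $1/(1+\alpha)$.
\item[(b)] If $L\le\frac19\log_3\xi$, then $\cR^\lin_L\to1$.
\end{enumerate}
\end{theorem}

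In (a), each token of the first layer attends almost entirely to itself. The small remainder falls nearly equally on its two neighbours in the sequence, so subtracting the residual stream leaves a discrete Laplacian. Up to boundary terms, $K^{-1}$ is a linear combination of this Laplacian and the identity. At $\xi=d^{1/7}$ the theorem separates depth $2$ from depth $\frac1{63}\log_3d$. We have not optimised these exponents.

\section{Limits of the gain from query correlations}
When the query continues a slowly varying sequence, the most recent labels nearly determine its own label. Linear attention cannot single those labels out, and the resulting error has a closed form.

\begin{theorem}\label{thm:query}
Let the query be correlated, and fix $\alpha>0$, $\rho\ge0$ and $L\ge1$. If $\xi\to\infty$ and $\xi/\ell\to0$, then
\[
\cR^\lin_L\longrightarrow\frac2{3^L+1}.
\]
In particular $\cE_L^\lin\to2/(3^L+1)$ as $\xi\to\infty$. In contrast, $\cE^\soft_1\le2/\xi+\sqrt{2\rho/\xi}$ for every $\xi$.
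\end{theorem}

The linear floors are $1/2,\,1/5,\,1/14,\dots$, whatever the noise and the context ratio. This gives a representational reason for the mismatch observed by \citet{letey}, and shows that it survives at every fixed depth.

\section{Conclusion}
On correlated prompts, linear attention is an inaccurate proxy for what softmax attention can compute, even for Gaussian linear regression. Softmax recovers the lags between examples from their content and uses them to precondition the problem. Linear attention pays for the same effect with depth logarithmic in the correlation length.

The lower bounds apply to any network of the form \eqref{eq:net}, however it is trained. They do not cover models given the order through convolutions, gates or positional encodings. Indeed, the proof of Theorem~\ref{thm:soft} uses the nonlinearity only to supply convolutions. The upper bounds are constructions that rely on cancellation between heads or against the residual stream. Whether gradient descent finds such solutions remains open.

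\appendix

\section{Detailed setup}
\paragraph{Notation.} Write $S=X^\top X$ and $W=XX^\top$, and let $\bar X$ be $X$ with the row $q^\top$ appended. We have $X=K^{1/2}Z$, where $Z$ has i.i.d.\ $\mathcal N(0,1/d)$ entries. Put $\Pi=I-\one\one^\top/\ell$. Matrix norms are operator norms unless marked otherwise.

Until Appendix~\ref{app:strong}, $\xi$ is fixed as $d\to\infty$, so all moments of $\|\bar X\|$ are bounded. A random matrix is $o(1)$ if its norm tends to zero in every $L^s$, $s<\infty$. For any vector $g=g(X,q)$,
\begin{equation}\label{eq:risk}
\E(q^\top w-g^\top y)^2=\E\big[\|q-X^\top g\|^2+\rho\|g\|^2\big],\qquad
\E(g^\top y)^2\le\E\big[(\|X\|^2+\rho)\|g\|^2\big].
\end{equation}
By the second bound, small operator-norm errors in a fixed product of matrices defining $g$ cause small $L^2$ errors in the prediction.

\paragraph{Filters.} A \emph{filter} is a real even function $f(\theta)=\sum_{j\in\mathbb Z}\hat f_je^{ij\theta}$ with $\sum_j|\hat f_j|<\infty$. It is \emph{finite} if the sum is finite. Filters form an algebra, and the reciprocal of a positive filter is a filter by Wiener's lemma. Let $T_f=(\hat f_{a-b})_{a,b\le\ell}$ and $\av f=\frac1\pi\int_0^\pi f\,d\theta$. Then $\|T_f\|\le\sum_j|\hat f_j|$ and
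\begin{equation}\label{eq:szego}
\ell^{-1}\tr(T_{f_1}\cdots T_{f_n})\to\av{f_1\cdots f_n}.
\end{equation}
For finite filters, all but $O(1)$ diagonal entries of the product equal the limit. The general case follows by truncation. We have $K=T_\kappa$, where
\[
1/\kappa(\theta)=k_2-s\cos\theta,\qquad s=\sqrt{k_2^2-1}=1/\sinh(1/\xi)\le\xi .
\]
Moreover $\av\kappa=1$ and $\av{\kappa^2}=k_2\le\xi+1$. The range of $\kappa$ is $[1/\kappa_+,\kappa_+]$, where $\kappa_+=\frac{1+r}{1-r}\in[2\xi,2\xi+1]$. This interval contains the spectrum of $K$.

\paragraph{Standard facts.} We use three results about random matrices.
\begin{itemize}
\item[(F1)] For deterministic $\ell\times\ell$ matrices $A_i$ of bounded norm, Wick's formula gives
\[
\frac1d\E\tr\prod_{i=1}^nZ^\top A_iZ=\sum_{\pi\in NC(n)}\prod_{B\in\pi}\frac1d\tr\prod_{i\in B}A_i+O(1/d).
\]
Here $NC(n)$ is the set of noncrossing partitions, and products are in increasing order. This is the compound Wishart moment formula; see \citet[\S4.4]{hiai}.
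\item[(F2)] For $\rho>0$, the quantity $\frac\rho d\tr(S+\rho)^{-1}$ converges in probability to a positive solution of $1/m=1+\alpha\av{\kappa/(m\kappa+\rho)}$. The limiting spectral law of $Z^\top Z$ has an atom $(1-\alpha)_+$ at zero and density $\sqrt{(4x-(x+1-\alpha)^2)_+}/(2\pi x)$ on $(0,\infty)$ \citep{mp}.
\item[(F3)] For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\|W-K\|\le C\big(\sqrt{\|K\|\ell/d}+\ell/d+\|K\|(\sqrt{u/d}+u/d)\big)
\]
\citep{kl}. Hence, for $1\le\xi\le d$, we have $\|W-K\|\le C_\alpha\sqrt\xi$ with probability at least $1-e^{-d/\xi}$.
\end{itemize}

\section{Population risk of filtered estimators}
A \emph{word} of length $n$ is an estimator of $w$ of the form
\[
X^\top T_{f_1}X\,X^\top T_{f_2}X\cdots X^\top T_{f_n}y .
\]
We compute limiting risks in a variant of the Fock space of \citet{gss}. Let $\cH=L^2([0,\pi],\alpha\,d\theta/\pi)$, and let $\cH'$ be a second copy whose elements are written $h'$. With a unit vector $\Omega$, put
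\[
\cF=\bigoplus_{n\ge0}\cH^{\otimes n}\otimes(\R\Omega\oplus\cH')=\R\Omega\oplus\cH'\oplus(\cH\otimes\cF).
\]
For a filter $f$, let $\sS(f)$ be the self-adjoint sum of four operators:
\begin{itemize}
\item the scalar $\alpha\av{\kappa f}$;
\item creation, $u\mapsto\kappa f\otimes u$;
\item annihilation, $h\otimes u\mapsto\alpha\av{\kappa fh}u$, which vanishes on $\R\Omega\oplus\cH'$;
\item multiplication, $h\otimes u\mapsto\kappa fh\otimes u$, $\ h'\mapsto(\kappa fh)'$, $\ \Omega\mapsto0$.
\end{itemize}
Let $\sbb(f)=\sS(f)\Omega+\sqrt\rho\,(\sqrt\kappa f)'$. The \emph{image} of the word above is $\sS(f_1)\cdots\sS(f_{n-1})\sbb(f_n)$.

\begin{lemma}\label{lem:fock}
Let $\hat w$ be a fixed linear combination of words, and let $v$ be the same combination of their images. Then $\frac1d\E\|w-\hat w\|^2\to\|\Omega-v\|^2$. The same holds if each $T_f$ is replaced by $T_f^\circ=\Pi T_f\Pi$.
\end{lemma}
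\begin{proof}
Expand the square and average over $w$ and $\zeta$. This leaves terms $\frac1d\E\tr P$ and $\frac\rho d\E\tr(PX^\top T_gT_fX)$, where $P=\prod_{i\le n}X^\top T_{f_i}X$. With $\mathsf P=\prod_{i\le n}\sS(f_i)$, the corresponding terms in $\cF$ are $(\Omega,\mathsf P\Omega)$ and $\rho\,((\sqrt\kappa f)',\mathsf P(\sqrt\kappa g)')$. Cross terms between signal and noise vanish on both sides.

Expand each factor of $\mathsf P$ into its four parts. In a nonzero term of $(\Omega,\mathsf P\Omega)$, each created tensor factor is multiplied some number of times while it is leftmost, and is then annihilated. Group the indices that act on the same tensor factor, and make each scalar a singleton. This is a bijection with $NC(n)$, and a block $B$ has weight $\alpha\av{\prod_{i\in B}\kappa f_i}$. By (F1) with $A_i=K^{1/2}T_{f_i}K^{1/2}$, and by \eqref{eq:szego}, the sum equals $\lim\frac1d\E\tr P$.

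In the noise term, the indices acting on the $\cH'$ factor form one more block together with the index $n+1$. Its weight is $\alpha\av{\kappa fg\prod\kappa f_i}$, with the product over those indices. This gives (F1) for $NC(n+1)$. Finally, inserting $\Pi$ changes each trace in (F1) by $O(1)$, because $I-\Pi$ has rank one.
\end{proof}

For a filter $f$ and $u\in\cF$, define
\[
\Theta(f,u)=\alpha\av{\kappa f}\Omega+\kappa f\otimes(\Omega-u)+\sqrt\rho\,(\sqrt\kappa f)',\qquad\text{so that }\Theta(f,0)=\sbb(f).
\]

\begin{lemma}\label{lem:theta}
Let $v=\sum_i\Theta(g_i,u_i)$ be a finite sum, and put $g=\sum_ig_i$. Then
\begin{align}
\sS(f)v&=\Theta(f,0)-\Theta(f,v)+\alpha\av{\kappa f}v+\sum_i\big[\Theta(\kappa fg_i,u_i)-\alpha\av{\kappa^2fg_i}u_i\big],\label{eq:step}\\
\|\Omega-v\|^2&=(1-\alpha\av{\kappa g})^2+\alpha\rho\av{\kappa g^2}+\alpha\Big\langle\kappa^2\Big\|g\,\Omega-\sum_ig_iu_i\Big\|^2\Big\rangle.\label{eq:norm}
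\end{align}
\end{lemma}
\begin{proof}
In \eqref{eq:step}, creation gives $\kappa f\otimes v=\Theta(f,0)-\Theta(f,v)$, and the scalar gives the third term. Annihilation and multiplication together give the sum. The three terms of \eqref{eq:norm} are the squared components in $\R\Omega$, $\cH'$ and $\cH\otimes\cF$, where the last space is viewed as $\cF$-valued functions of $\theta$.
\end{proof}

The next lemma is the source of the hyperbolic tangent.

\begin{lemma}\label{lem:tanh}
For $m>0$ we have $\av{\kappa/(m\kappa+\rho)}=G(m)$. Let $\eta_t(m)$ be the maximum of $\av{2\kappa f-\kappa(m\kappa+\rho)f^2}$ over polynomials $f$ in $\kappa$ of degree less than $t$. Then
\[
\eta_t(m)=G(m)\tanh(t\gamma(m)),\qquad m\,\eta_t(m)\le\tanh(t/\xi).
\]
\end{lemma}
\begin{proof}
Define $\psi\in[0,\pi]$ by $\kappa=k_2+s\cos\psi$. Since $k_2^2-s^2=1$, both $s^2\sin^2\psi$ and $\kappa^2s^2\sin^2\theta$ equal $2k_2\kappa-\kappa^2-1$. So $\sin\psi=\kappa\sin\theta$, and
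\begin{equation}\label{eq:dk}
d\kappa/d\theta=-s\kappa^2\sin\theta=-s\kappa\sin\psi,\qquad\text{whence}\qquad d\psi=\kappa\,d\theta .
\end{equation}
Put $A=mk_2+\rho$ and $B=ms$. Then $m\kappa+\rho=A+B\cos\psi$ and $A=B\cosh\gamma$, while $B\sinh\gamma=\sqrt{A^2-B^2}=1/G(m)$. The first claim is the integral $\frac1\pi\int_0^\pi d\psi/(A+B\cos\psi)=(A^2-B^2)^{-1/2}$.

The admissible $f$ are the sums $\sum_{|j|<t}c_je^{ij\psi}$ with real $c_j=c_{-j}$. The objective is $2c_0-c^\top Mc$, where $M$ is tridiagonal with diagonal $A$ and off-diagonal $B/2$. The symmetric vector $c_j=(-1)^j\sinh((t-|j|)\gamma)$ satisfies $(Mc)_j=0$ for $j\ne0$ and $(Mc)_0=B\sinh\gamma\cosh t\gamma$. Hence the maximum is $(M^{-1})_{00}=G(m)\tanh t\gamma$. Setting $\rho=0$ can only increase the objective, which gives the last inequality.
\end{proof}

\section{What attention layers can compute}
For $N\in\{I,\Pi\}$, call $H\mapsto HQH_c^\top NH_cV$ an \emph{$N$-linear head}. A \emph{block} is a group of columns of the residual stream. In our constructions, each new block is written into columns that were zero until then.

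\begin{lemma}\label{lem:words}
Suppose the stream contains finitely many blocks $\bar X_i\in\R^{(\ell+1)\times d}$ and $\bar y_i\in\R^{\ell+1}$, with context rows $X_i$ and $y_{(i)}$. Put $S_{ij}=X_i^\top NX_j$ and $b_{ij}=X_i^\top Ny_{(j)}$. Then $L$ layers of $N$-linear heads can append every block $\bar X_kP$, where $P$ is a product of at most $D_L$ factors $S_{ij}$, the last of which may instead be some $b_{ij}$.
\end{lemma}
\begin{proof}
Use induction and $D_{L+1}=3D_L+1$. Write a nonempty product of length at most $D_{L+1}$ as $P_1P_2MP_3$, where $M$ is a single factor and each $P_i$ has length at most $D_L$. If $M=S_{ij}$, take a head with query block $\bar X_kP_1$, key block $\bar X_iP_2^\top$ and value block $\bar X_jP_3$. The key block is available because $S_{ab}^\top=S_{ba}$. If $M=b_{ij}$, then $P_3$ is empty and the value block is $\bar y_j$.
\end{proof}

\subsection{Linear attention}
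For a measure $\nu$ on $[0,\infty)$, put
\[
\cQ_t(\nu)=\min_{\deg p<t}\int\big[(1-\lambda p(\lambda))^2+\rho\lambda p(\lambda)^2\big]\,d\nu(\lambda).
\]
This depends on $\rho$ and finitely many moments of $\nu$. It is continuous in them when $\nu$ has infinite support, since the quadratic part is then positive definite.

\begin{lemma}\label{lem:krylov}
For a correlated query let $\nu$ be the spectral measure of $S$ at $q$, so that $\int\lambda^nd\nu=q^\top S^nq$. For an independent query let $\nu$ be the empirical spectral law of $S$. For all $d,\ell,\xi,L$,
\[
\E\,\cQ_{D_L}(\nu)\le\cR^\lin_L\le\cQ_{D_L}(\E\nu).
\]
\end{lemma}
\begin{proof}
Write $D=D_L$. Lemma~\ref{lem:words} realises $q^\top p(S)X^\top y$ for every $p$ of degree less than $D$, so \eqref{eq:risk} gives the upper bound. For the lower bound, take any network.

\emph{Degree.} Let $\Gamma=[X\ y]^\top[X\ y]$. After $t$ layers, the stream is the prompt matrix times a matrix $P_t$, where $P_{t+1}=P_t+\sum_hP_tQ_hP_t^\top\Gamma P_tV_h$. So the entries of $P_t$ are polynomials of degree at most $D_t$ in $\Gamma$. The output $F(X,y,q)$ is therefore a polynomial, of degree at most $2D$ in $(X,y)$, and $F(OX,Oy,q)=F(X,y,q)$ for all $O\in O(\ell)$.

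\emph{Symmetry.} The law of $(X,y,q,q^\top w)$ is invariant under $(X,q)\mapsto(XU,U^\top q)$ for $U\in O(d)$. Averaging $F$ over this action preserves the properties just listed. By Jensen's inequality it does not increase the risk. So assume that $F$ is invariant under both groups.

\emph{Linearisation.} Put $g=\E[\nabla_yF\mid X,q]$. By Gaussian integration by parts, $F-g^\top y$ is orthogonal to $w$ and $\zeta$ conditionally on $(X,q)$. Since $q^\top w-g^\top y$ is linear in $(w,\zeta)$, replacing $F$ by $g^\top y$ does not increase the risk. As $y=Xw+\zeta$, the vector $g$ is a polynomial in $(X,q)$ of degree at most $2D-1$ in $X$. It satisfies $g(OXU,U^\top q)=Og(X,q)$.

If the query is independent, replace $g$ further by $\E[\nabla_qg\mid X]\,q$, its orthogonal projection onto linear functions of $q$. This preserves the same properties, and by \eqref{eq:risk} it does not increase the risk.

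\emph{Invariants.} The polynomial $z^\top g(X,q)$ is invariant under $O(\ell)\times O(d)$ and linear in $z\in\R^\ell$. By the first fundamental theorem for orthogonal groups \citep{weyl}, it is a linear combination of complete pairwise contractions of the indices of $z$, of copies of $X$ and of copies of $q$. The connected components of such a contraction are cycles $\tr S^i$, paths $q^\top S^iq$, and exactly one path $z^\top XS^jq$. The degree bound gives $j<D$.

Thus $g=Xp(S)q$ with $\deg p<D$, where the coefficients of $p$ depend on $(X,q)$. If $g$ is linear in $q$, they depend on $X$ only. Insert this in \eqref{eq:risk}, average over $q$ in the independent case, and minimise over $p$ inside the expectation.
\end{proof}

\subsection{Softmax attention}
An \emph{ideal head of order $p\ge0$} is the polynomial map
\[
H\mapsto\ell\,\partial_\beta^p\softmax(\beta HQH_c^\top)\big|_{\beta=0}\,H_cV .
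\]
Order $0$ sums the values over the context. Order $1$ is a $\Pi$-linear head.

\begin{lemma}\label{lem:sim}
Consider a network of bounded depth with a bounded number of ideal heads of bounded order, and with width and weights polynomial in $d$. Each head of order $p$ can be replaced by $p+1$ softmax heads, with weights polynomial in $d$, so that the output changes by a quantity tending to zero in $L^2$.
\end{lemma}
\begin{proof}
Replace $\partial^p_\beta$ by the $p$th finite difference with step $\tau\le1$. Each entry of $\partial_\beta^{p+1}\softmax(\beta M)$ is at most $C_p\max_{a,b}|M_{ab}|^{p+1}$ in absolute value, uniformly in $\beta$. So each layer changes by at most $\tau$ times a fixed polynomial in $d$ and $\|H\|$. The ideal layers are polynomial maps. By induction on the layers, the output changes by at most $\tau$ times a fixed polynomial in $d$ and $\|H^0\|$. Take $\tau=d^{-C}$ with $C$ large.
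\end{proof}

Let $\bar W=\bar XX^\top\in\R^{(\ell+1)\times\ell}$, and put $B_p=\ell\,\partial^p_\beta\softmax(\beta\bar W)|_{\beta=0}$.

\begin{lemma}\label{lem:filter}
Let $f$ be a finite filter and $\epsilon>0$. Some linear combination of the $B_p$, with coefficients independent of $d$, has context rows $T_f\Pi$ up to an error of norm at most $\epsilon+o(1)$. For a correlated query, its last row is $(\hat f_{\ell+1-b})_{b\le\ell}\,\Pi$ up to the same error.
\end{lemma}
\begin{proof}
Let $\bar K=\E\bar W$ and $\delta=\max_{a,b}|\bar W_{ab}-\bar K_{ab}|$. By Bernstein's inequality and a union bound, $\delta=O(\sqrt{\log d/d})$ in every $L^s$. Write $M^{\circ j}$ for the entrywise power of $M$.

We have $\ell\softmax(\beta\bar W)_{ab}=e^{\beta\bar W_{ab}}/N_a(\beta)$, where $N_a(\beta)=\frac1\ell\sum_be^{\beta\bar W_{ab}}$. Leibniz's rule gives
\[
B_p=\sum_{j=0}^p\binom pjC_{p-j}\bar W^{\circ j},
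\]
where $C_i$ is diagonal with entries $(1/N_a)^{(i)}(0)$, and $C_0=I$. For $i\ge1$, these entries are polynomials without constant term in the row moments $\frac1\ell\sum_b\bar W_{ab}^j=O(\delta^j+1/\ell)$, $j\ge1$. So $C_i=o(1)$.

For $p\ge1$ the rows of $B_p$ sum to zero. Hence $B_p=B_p\Pi$, which removes the term $j=0$. Since $\|\bar W^{\circ j}\|\le\|\bar W\|^j$, we obtain $B_p=\bar W^{\circ p}\Pi+o(1)$.

The rows and columns of $\bar K$ have bounded absolute sums. By the binomial theorem, those of $\bar W^{\circ p}-\bar K^{\circ p}$ are $O(\delta+\delta^{p-1}+\ell\delta^p)$. This tends to zero for $p\ge3$, so $B_p=\bar K^{\circ p}\Pi+o(1)$ for such $p$.

We can thus apply any polynomial $\phi(x)=x^3\phi_0(x)$ to the entries of $\bar K$. The function $r^j\mapsto\hat f_j/r^{3j}$, $0\mapsto0$ is continuous on the compact set $\{r^j:j\ge0\}\cup\{0\}$, because it vanishes near $0$. By Weierstrass's theorem, some polynomial $\phi_0$ approximates it uniformly to within $\epsilon/\sum_{j\in\mathbb Z}r^{3|j|}$. Then $\sum_{j\in\mathbb Z}|\phi(r^{|j|})-\hat f_j|\le\epsilon$, and this sum bounds the operator norm of the error.
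\end{proof}

\section{Proof of Theorem~\ref{thm:soft}}
Write $D=D_L$.

\paragraph{The recursion.} The function $G$ is decreasing and $m_1<m_0$, so $m_t$ decreases to a limit $m_*$. By Lemma~\ref{lem:tanh}, $\chi(m)=\alpha mG(m)$ is nondecreasing. The recursion reads
\[
m_{t+1}=\frac{m_t}{m_t+\chi(m_t)} .
\]
Since $m_{j+1}\le m_j$, we have $\chi(m_t)\ge\chi(m_j)\ge1-m_j$ for all $j\ge t$. Hence $\chi(m_t)\ge1-m_*$. With $\delta_t=m_t-m_*$, this gives $m_{t+1}\le m_t/(1+\delta_t)$, and so $\delta_{t+1}\le\delta_t/(1+\delta_t)$. Therefore
\begin{equation}\label{eq:rate}
m_D-m_*\le\frac1{D+1}=\frac2{3^L+1}.
\end{equation}
If $m_*>0$, it is the unique root of $m+\chi(m)=1$. This is the case for $\rho>0$, since then $G\le1/\rho$. For $\rho=0$ we have $m_*=(1-\alpha)_+$.

For a correlated query, \eqref{eq:kalman} is the steady-state error for predicting an autoregression of variance $m$ from its past, observed in noise of variance $\rho$. Equivalently,
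\begin{equation}\label{eq:phi}
\Phi(m)=\inf_h\Big\{m\,\E\Big\|q-\sum_{j\ge1}h_jx_{\ell+1-j}\Big\|^2+\rho\|h\|^2\Big\},
\end{equation}
where $h$ is finitely supported and the expectation does not depend on $d$ or on large $\ell$. So $\Phi$ is concave and nondecreasing, with $0\le\Phi(m)\le m$. It is therefore $1$-Lipschitz, and \eqref{eq:rate} gives $\Phi(m_D)\le\Phi(m_*)+2/(3^L+1)$.

\paragraph{Lower bound on the Bayes risk.} The posterior covariance of $w$ is $\rho(S+\rho)^{-1}$, or the projection onto $\ker S$ if $\rho=0$. Its normalised trace tends to $m_*$, by (F2) or by counting dimensions. This is the Bayes risk for an independent query.

For a correlated query we may assume $m_*>0$. Fix $J$, put $n=\ell-J$, and reveal $x_n^\top w$ to the predictor. Given the inputs, this value and the first $n$ labels, $w$ is Gaussian with a covariance $0\preceq C\preceq I$ that depends only on $x_1,\dots,x_n$. Also $\frac1d\tr C\to m_*$, since one observation changes the trace by at most $1$.

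The vectors $x_a'=x_a-r^{a-n}x_n$, for $n<a\le\ell+1$, are independent of $C$. So, in probability,
\[
x_a'^\top Cx_b'\to m_*\big(r^{|a-b|}-r^{a+b-2n}\big).
\]
The limit is the nonsingular covariance of an autoregression started from zero at time $n$. After conditioning on the last $J$ labels, the variance of $q^\top w$ therefore tends to the $(J+1)$th iterate, from zero, of the right side of \eqref{eq:kalman} at $m=m_*$. That map is an $r^2$-contraction. Fatou's lemma and $J\to\infty$ give $\liminf\cR^\Bayes\ge\Phi(m_*)$. The reverse inequality follows from the upper bound below by letting $L\to\infty$.

\paragraph{An estimator with risk $m_D$.} Let $\mathcal V_t$ be the span of the images of words of length at most $t$. Define
\[
u_0=0,\qquad u_{t+1}=\Theta(f_t,u_t),\qquad f_t=\frac{m_{t+1}}{m_t\kappa+\rho}.
\]
We claim that $\Theta(f,u_t)\in\mathcal V_{t+1}$ for every filter $f$. This holds at $t=0$. For $t\ge1$, apply \eqref{eq:step} to $v=u_t=\Theta(f_{t-1},u_{t-1})$. By induction, every term other than $\Theta(f,u_t)$ lies in $\mathcal V_{t+1}$, which proves the claim.

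If $\|\Omega-u_t\|^2=m_t$, then \eqref{eq:norm} and Lemma~\ref{lem:tanh} give
\[
\|\Omega-u_{t+1}\|^2=\big(1-m_{t+1}\alpha G(m_t)\big)^2+m_{t+1}^2\,\alpha G(m_t)=m_{t+1}.
\]
So $u_D\in\mathcal V_D$ has error $m_D$. Images of words are continuous in their filters for the supremum norm, so we may truncate the filters. By Lemma~\ref{lem:fock} we obtain a combination $\hat w$ of words of length at most $D$, with finite filters, such that $\frac1d\E\|w-\hat w\|^2\to m$, where $m$ is as close to $m_D$ as we wish.

\paragraph{Independent query.} In the first layer, use Lemma~\ref{lem:filter} to append an approximation of $T_f\Pi[X\ y]$ for each filter $f$ in $\hat w$. Pairing these blocks with the raw block $\bar X$ gives approximations of $X^\top T_f^\circ X$ and $X^\top T^\circ_fy$. By Lemma~\ref{lem:words} with $N=\Pi$, $L$ more layers output $q^\top\hat w$, with each $T_f$ replaced by $T_f^\circ$ up to an arbitrarily small error in norm. By \eqref{eq:risk} and Lemmas~\ref{lem:fock} and~\ref{lem:sim}, a softmax network has limiting risk arbitrarily close to $m$.

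\paragraph{Correlated query: the predictor.} Fix a finitely supported $h$ and an integer $J$ beyond its support. Let $\hat w'$ be the estimator $\hat w$ computed from the first $n=\ell-J$ examples. Put
\[
z=q-\sum_jh_jx_{\ell+1-j},\qquad \hat y=z^\top\hat w'+\sum_jh_jy_{\ell+1-j}.
\]
Then $q^\top w-\hat y=z^\top(w-\hat w')-\sum_jh_j\zeta_{\ell+1-j}$. By the Markov property, $z=cx_n+z'$, where $c=O(r^J)$ and $z'$ is a centred isotropic Gaussian independent of $(x_1,\dots,x_n,w,\zeta)$. By \eqref{eq:risk}, $\E(x_n^\top(w-\hat w'))^2$ is bounded uniformly in $J$. So the upper limit of the risk of $\hat y$ is at most
\[
m\,\E\|z\|^2+\rho\|h\|^2+O(r^{2J}).
\]
By \eqref{eq:phi}, this can be made arbitrarily close to $\Phi(m)$.

\paragraph{Correlated query: the network.} Let $b$ bound the bandwidths of the filters. Call \emph{probes} the vector $\one/\sqrt\ell$ and the coordinate vectors of $\R^\ell$ with index greater than $n-b$. For each probe $v$, the first layer can write $v^\top[X\ y]$ into the query row, with an arbitrarily small error in $v$. For $\one/\sqrt\ell$ use a head of order $0$. For a coordinate vector use Lemma~\ref{lem:filter} and $\|\Pi v-v\|=\ell^{-1/2}$.

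By Lemma~\ref{lem:words}, the network can then approximate any bounded linear combination of the features
\begin{equation}\label{eq:features}
v^\top y,\qquad v^\top X\omega,\qquad q^\top\omega,
\end{equation}
where $v$ is a probe and $\omega$ is a word of length at most $D$ in the matrices $T_f^\circ$.

It remains to write $\hat y$ in this form. The estimator $\hat w'$ uses matrices $T_f'$, obtained from $T_f$ by zeroing its last $J$ rows and columns. Since $T_f\one/\sqrt\ell=f(0)\one/\sqrt\ell+O(\ell^{-1/2})$, we have
\[
T_f'=T_f^\circ+\sum_{v,v'\text{ probes}}c_{vv'}\,vv'^\top+O(\ell^{-1/2})
\]
with constants $c_{vv'}$. Substitute this in $\hat y$, expand, and cut each term at its last rank-one factor. Up to a vanishing error, $\hat y$ is a finite sum of features \eqref{eq:features}. Each is multiplied by a constant or by a scalar of the form
\[
a^\top\bar X\bar X^\top M_1\bar X\bar X^\top\cdots M_k\bar X\bar X^\top a',
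\]
where $a,a',M_i$ are deterministic with bounded norms.

Write $\bar X$ as a matrix of bounded norm times a matrix of i.i.d.\ $\mathcal N(0,1/d)$ entries. The gradient of such a scalar in these entries is a sum of boundedly many rank-one matrices, each of norm at most a fixed polynomial in $\|\bar X\|$. By the Gaussian Poincar\'e inequality, the scalar has variance $O(1/d)$. By \eqref{eq:risk} and Cauchy--Schwarz, replacing each scalar by its bounded mean changes $\hat y$ by a quantity tending to zero in $L^2$. Now choose the accuracy in Lemma~\ref{lem:filter} small enough and apply Lemma~\ref{lem:sim}. For both types of query, the number of blocks and heads does not depend on $d$. \qed

\medskip\noindent\textbf{Remark.} For an independent query the proof applies to any stationary kernel $K_{ab}=c(|a-b|)$ with $c(0)=1$, provided the values $c(j)$ are distinct, nonzero and absolutely summable, and the spectral density $\kappa$ is positive. One then takes $G(m)=\av{\kappa/(m\kappa+\rho)}$.

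\section{Proofs of Theorems~\ref{thm:lin} and~\ref{thm:gap}}
\subsection{Proof of Theorem~\ref{thm:lin}}
Write $\sS=\sS(1)$ and $\sbb=\sbb(1)$, and let $\mu$ be the spectral measure of $\sS$ at $\Omega$. As in Lemma~\ref{lem:fock}, the moments $\frac1d\tr S^n$ converge in expectation to those of $\mu$. By the Poincar\'e inequality they also converge in probability. The vectors $\sS^n\Omega$ have top components $\kappa^{\otimes n}\otimes\Omega$, so they are linearly independent and $\mu$ has infinite support. Lemmas~\ref{lem:krylov} and~\ref{lem:fock} now give $\cR_L^\lin\to e_{D_L}$, where
\begin{equation}\label{eq:et}
e_t=\cQ_t(\mu)=\min_{v\in\cK_t}\|\Omega-v\|^2>0,\qquad\cK_t=\operatorname{span}\{\sS^j\sbb:j<t\}.
\end{equation}

Let $\cL_t$ be the span of the vectors $\Theta(g,u)$, where $u\in\cK_{t-1}$ and $g$ is a polynomial in $\kappa$ of degree less than $t$. These spaces increase with $t$. We claim that $\cK_t\subset\cL_t$. This holds at $t=1$. If it holds at $t$ and $v\in\cK_t$, then every term on the right of \eqref{eq:step} with $f=1$ lies in $\cL_{t+1}$. Since $\cK_{t+1}=\R\sbb+\sS\cK_t$, the claim follows.

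So any $v\in\cK_t$ equals $\sum_i\Theta(g_i,u_i)$ with such $g_i$ and $u_i$. For each $\theta$, the vector $\sum_ig_i(\theta)u_i$ lies in $\cK_{t-1}$. Hence the inner squared norm in \eqref{eq:norm} is at least $g(\theta)^2e_{t-1}$. With $\eta=\eta_t(e_{t-1})$,
\[
\|\Omega-v\|^2\ge(1-\alpha\av{\kappa g})^2+\alpha\av{\kappa(e_{t-1}\kappa+\rho)g^2}
\ge(1-\alpha\av{\kappa g})^2+\frac{\alpha\av{\kappa g}^2}{\eta}\ge\frac1{1+\alpha\eta}.
\]
The second step applies the definition of $\eta$ to the best multiple of $g$. At $t=1$ all three steps are equalities for the best constant $g$.

Lemma~\ref{lem:tanh} now gives the first bound in \eqref{eq:linrec}. The second follows from
\[
1\le e_t+\alpha e_t\eta\le e_t+\alpha e_{t-1}\eta_t(e_{t-1})\le e_t+\alpha\tanh(t/\xi).
\]
Finally, $1-e_t=\max_{\deg p<t}\int(2\lambda p-\lambda(\lambda+\rho)p^2)\,d\mu$. By (F1), $\int\lambda^nd\mu=\alpha\av{\kappa^n}+O(\alpha^2)$ for $n\ge1$. The form $\av{\kappa(\kappa+\rho)p(\kappa)^2}$ is positive definite, so $1-e_t=\alpha\eta_t(1)+O(\alpha^2)$. \qed

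\subsection{Proof of Theorem~\ref{thm:gap}}
The bound on $L^\soft$ follows from Theorem~\ref{thm:soft}. Below, constants depend only on $\epsilon$ and $\rho$.

\paragraph{Lower bound.} Let $\delta=(1-\epsilon)/2$ and choose $\alpha=1/(\delta G(\delta))$. Then $\chi(\delta)=1$, so $m_*\le\delta$. If $\cE_L^\lin\le m_*+\epsilon\le1-\delta$, then \eqref{eq:linrec} forces $D_L\ge\delta\xi/\alpha$. Here $\alpha=1$ if $\rho=0$, and $\alpha\le C\sqrt\xi$ if $\rho>0$.

\paragraph{Upper bound.} If $\alpha\ge(k_2+\rho)/\epsilon$, then $e_1\le\epsilon$. Otherwise, the four parts of $\sS$ give
\[
\|\sS\|+\rho\le\Lambda:=\alpha+2\sqrt{\alpha k_2}+\kappa_++\rho\le C\xi .
\]
Define a polynomial $R$ of degree $D_L$ by $R(\Lambda\sin^2\phi)=\sin(3^L\phi)/(3^L\sin\phi)$. Then $R(0)=1$, and $R(u)^2\le\min(1,\Lambda/(9^Lu))$ on $(0,\Lambda]$. Take $p(\lambda)=(1-R(\lambda+\rho))/(\lambda+\rho)$. For $\lambda+\rho>0$,
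\[
(1-\lambda p)^2+\rho\lambda p^2=\frac\rho{\lambda+\rho}+\frac{\lambda}{\lambda+\rho}R(\lambda+\rho)^2 .
\]
If $\rho>0$, the first term integrates to $m_*$ and the second is at most $\Lambda/(9^L\rho)$. So $3^L\ge C\sqrt\xi$ suffices.

If $\rho=0$, use $Z^\top Z/\kappa_+\preceq S\preceq\kappa_+Z^\top Z$. The density in (F2) is at most $1/(\pi\sqrt x)$ for every $\alpha$. Hence $\mu(\{0\})=(1-\alpha)_+=m_*$ and $\mu((0,u])\le\sqrt{\kappa_+u}$. With $u=\epsilon^2/(4\kappa_+)$, we obtain
\[
e_{D_L}-m_*\le\frac\epsilon2+\frac{\Lambda}{9^Lu}.
\]
So $3^L\ge C\xi$ suffices. \qed

\section{Correlation lengths that grow with the dimension}\label{app:strong}
\subsection{Proof of Theorem~\ref{thm:strong}}
\paragraph{(a)} We may assume $r\ge1/2$. Put
\[
\beta=\frac{3\log d}{r(1-r)}=O(\xi\log d),\qquad \omega=e^{-\beta(1-r)}\in[d^{-6},d^{-3}],\qquad A=\softmax(\beta W).
\]
The single head of the first layer writes $Ay$ into the context rows of one spare column. The second layer can then use the values $Ty$, where
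\[
T=\frac{r(I-A)/\omega+(1-r)^2I}{1-r^2}.
\]
A $\Pi$-linear head writes $q^\top X^\top\Pi Ty/(1+\alpha)$ into the query row of the other spare column. As in Lemma~\ref{lem:sim}, two softmax heads can replace it. The risk of this predictor is $\frac1d\E\|I-X^\top\Pi TX/(1+\alpha)\|_F^2$.

Let $\delta=d^{-1/2}\log d$. The event $\max_{a,b}|W_{ab}-K_{ab}|\le\delta$ fails with probability smaller than any power of $1/d$. Since $\|T\|$ is always at most polynomial in $d$, we may work on this event. There,
\[
A_{ab}/A_{aa}=e^{-\beta(1-K_{ab})}(1+O(\beta\delta)).
\]
This is $\omega(1+O(\beta\delta))$ for $|a-b|=1$, and $O(\omega d^{-3})$ for $|a-b|\ge2$. In particular $A_{aa}=1-O(\omega)$.

Let $\Delta$ be the graph Laplacian of the path on $\ell$ vertices. Both $I-A$ and $\Delta$ have zero row sums. Bounding absolute row and column sums gives $\|(I-A)/\omega-\Delta\|=O(\beta\delta)$. On the other hand,
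\[
K^{-1}=\frac{r\Delta+(1-r)^2I}{1-r^2}+\frac r{1+r}\operatorname{diag}(1,0,\dots,0,1).
\]
We have $X^\top K^{-1}X=Z^\top Z$, $\|X\|^2\le\kappa_+\|Z\|^2$ and $\|T\|=O(\xi)$. Hence $X^\top\Pi TX=Z^\top Z+E_1+E_2$, where
\[
\|E_1\|=O(\xi^3d^{-1/2}\log^2d)\,\|Z\|^2,\qquad \operatorname{rank}E_2\le3,\qquad\|E_2\|=O(\xi^2)\,\|Z\|^2 .
\]
For $\xi\le d^{1/7}$, both errors satisfy $\frac1d\E\|E_i\|_F^2\to0$. So the risk tends to
\[
1-\frac{2\alpha}{1+\alpha}+\frac{\alpha^2+\alpha}{(1+\alpha)^2}=\frac1{1+\alpha}.
\]

\paragraph{(b)} The matrix $K^{-1}$ differs in two diagonal entries from the tridiagonal matrix $T_{1/\kappa}$, whose eigenvalues are $1/\kappa(j\pi/(\ell+1))$ for $1\le j\le\ell$. By \eqref{eq:dk}, $|d\kappa/d\theta|\le\xi^2$ wherever $\kappa\le\xi$. By interlacing, an interval $I\subset[1,\xi]$ therefore contains at least $\ell|I|/(\pi\xi^2)-O(1)$ eigenvalues of $K$.

Combine this with (F3) and Weyl's inequality, and recall that $W$ and $S$ have the same nonzero eigenvalues. With probability tending to one, every interval in $(0,\xi]$ of length $h=C\sqrt\xi$ contains at least $cd\xi^{-3/2}$ eigenvalues $\lambda_i$ of $S$. Work on this event.

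Let $D=D_L\le\xi^{1/9}$, and let $R(\lambda)=1-\lambda p(\lambda)$ attain $\cQ_D(\nu)=\frac1d\sum_iR(\lambda_i)^2\le1$. Each of the intervals above contains a point where $|R|\le C\xi^{3/4}$. Let $M=\max_{[0,\xi]}|R|$. Markov's polynomial inequality gives $|R'|\le2D^2M/\xi$ on $[0,\xi]$, so
\[
M\le C\xi^{3/4}+2D^2Mh/\xi .
\]
Since $D^2h/\xi\to0$, we get $M=O(\xi^{3/4})$. Hence $|1-R(\lambda)|\le\tau\lambda$ on $[0,\xi]$, where $\tau=O(D^2\xi^{-1/4})\to0$.

It follows that $R^2\ge2R-1\ge1-2\tau\lambda$ on $[0,\xi]$. For $\lambda>\xi$, trivially $R^2\ge1-\lambda/\xi$. Thus
\[
\cQ_D(\nu)\ge1-(2\tau+1/\xi)\tr(S)/d .
\]
Since $\E\tr(S)/d=\ell/d$, Lemma~\ref{lem:krylov} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:query}}
Let $k=\E[Xq]$, so that $k_a=r^{\ell+1-a}$ and $\|k\|^2\le\xi/2$. We have $\E\|Xq-k\|^2\le2\ell/d$. By (F3), $\|W-K\|/\xi\to0$ in probability. Since $q^\top S^nq=(Xq)^\top W^{n-1}(Xq)$ for $n\ge1$,
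\[
\frac{q^\top S^nq-k^\top K^{n-1}k}{(2\xi)^n}\to0
\]
in probability. The convergence also holds in $L^1$, because $\|q\|$ and $\|S\|/\xi$ have bounded moments. Since $\xi\to\infty$ and $\ell/\xi\to\infty$, Riemann sums give
\[
\frac{k^\top K^{n-1}k}{(2\xi)^n}\to I_n:=2^{-n}\int_{(0,\infty)^n}e^{-t_1-|t_2-t_1|-\dots-|t_n-t_{n-1}|-t_n}\,dt .
\]
Let $\tau$ be the first time that a random walk started at zero, with step density $\frac12e^{-|t|}$, is negative. Then $I_n=2\,\mathbb P(\tau=n+1)$. Sparre Andersen's theorem states that $\mathbb P(\tau>n)=\binom{2n}n4^{-n}$ for any symmetric continuous step law \citep[XII.7]{feller}. Therefore
\[
I_n=\frac{1}{n+1}\binom{2n}n4^{-n}=\frac4\pi\int_0^{\pi/2}\sin^{2n}\phi\,\cos^2\phi\,d\phi .
\]
The right side is also the limit at $n=0$, since $\|q\|^2\to1$.

Rescale $\lambda$ by $2\xi$ in the definition of $\cQ_t$. This replaces $\rho$ by $\rho/(2\xi)$, which tends to zero. Both sides of Lemma~\ref{lem:krylov} then converge to
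\[
\min\Big\{\frac4\pi\int_0^{\pi/2}R(\sin^2\phi)^2\cos^2\phi\,d\phi:\ \deg R\le D_L,\ R(0)=1\Big\}.
\]
The functions $\cos((2j+1)\phi)/\cos\phi$, for $0\le j\le D_L$, are polynomials of degree $j$ in $\sin^2\phi$. They are orthonormal for this weight and equal $1$ at $\phi=0$. So we minimise $\sum_jc_j^2$ subject to $\sum_jc_j=1$, and the minimum is $1/(D_L+1)=2/(3^L+1)$. The statement about $\cE^\lin_L$ follows by letting $\xi$ grow slowly enough with $d$.

Finally, Theorem~\ref{thm:soft} with $L=0$ gives $\cE_1^\soft\le\Phi(1)$. At $m=1$, equation \eqref{eq:kalman} implies $\Phi^2/(\Phi+\rho)\le1-r^2\le2/\xi$. Hence $\Phi(1)\le2/\xi+\sqrt{2\rho/\xi}$. \qed

\end{document}
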